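# Internal Dynamics of Funnel-Controlled Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controller that confines the mean of a Langevin process to a narrow funnel also determines its distribution in the long run. The total potential on $\mathbb R^d$, harmonic bias included, is assumed to have a bounded Hessian and to be strongly convex outside a ball. If it is convex, or if the temperature is high, the initial law is forgotten up to an error proportional to the funnel radius. Every non-convex potential in this class behaves in the opposite way. Given a continuous interval map and an accuracy, at each sufficiently low temperature there is a periodic reference for which a rescaled mass imbalance follows that map from period to period, to that accuracy. This holds on an open set of initial laws and for every controller that keeps the mean in a sufficiently narrow funnel. In particular, successful funnel control can conceal multistability and chaos.

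## 1. Introduction

In this paper we study the part of a controlled Langevin process that a controller for its mean value does not see. Funnel control [1] keeps a tracking error within prescribed bounds without a model of the plant. Berger and Nüske [2] applied it to the mean of a Langevin process in a movable harmonic trap, as a step towards sampling metastable systems. Sampling concerns the whole distribution, which raises a question: *does the reference signal determine what is being sampled?*

Existing results point to a positive answer. Under exact tracking, the law solves the constrained Fokker–Planck equation introduced in [3] for many-particle storage systems. Its small-noise regimes, including the splitting and merging of peaks, are studied in [4, 5]. For $d=1$, Eberle, Niethammer and Schlichting [6] prove that, if the prescribed mean converges sufficiently fast, the law converges to a tilted Gibbs measure that depends only on the limit. Their result includes multi-well potentials. Local stabilization under moment constraints is treated in [7]. We know of no result that decides whether the initial law is forgotten for a non-convex potential and a periodic reference, which is the kind of reference used in [2].

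We consider total potentials with bounded Hessian that are strongly convex outside a ball. Within this class, the initial law is forgotten for all references and all temperatures if, and only if, the total potential is convex. Theorem 3.3 gives the positive direction. Our main result, Theorem 5.2, shows that every non-convex potential can approximately iterate any continuous interval map. This requires a low temperature, a specially designed periodic reference, a narrow funnel and an initial law in a certain open set.

Convergence under constant inputs is known to be compatible with chaos under periodic inputs; see Sontag's example in [8, App. E]. Prescribed dynamics have been realized in parabolic equations by Fiedler and Poláčik [9, 10], and recently in an iterated Fokker–Planck response by Shoukat, Di Persio and Jia [11]. In those works the nonlinearity is built from the target dynamics. Here the potential is given, and the target enters the drift only through the reference. We borrow two classical ideas: averaging by dither [12], and rescaling a high-order jet to obtain an arbitrary polynomial, as in [13].

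Section 2 states the problem. Section 3 contains the basic lemmas and the positive result. Section 4 realizes interval maps in a scalar model, and Section 5 transfers them to the Langevin equation. Section 6 discusses the double well of [2], and Section 7 concludes.

**Nomenclature.** We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $Y^\circ=Y-\mathbb EY$. The Wasserstein distance $W_p$ is applied to random variables through their laws. $\mathcal P$ is the space of centered laws on $\mathbb R^d$ with finite sixth moment, with the metric $W_6$. Piecewise continuous functions have one-sided limits. Constants $c,C>0$ may change from line to line.

## 2. Problem statement

### 2.1. System class

We consider
$$dX_t=-\big(\nabla V(X_t)+A(X_t-u(t))\big)dt+\sqrt{2/\beta}\,dB_t,\qquad y(t)=\mathbb E X_t. \tag{1}$$
Here $A$ is symmetric positive definite, $\beta>0$ is the inverse temperature, and $X_0\in L^2$ is independent of the $d$-dimensional Brownian motion $B$. The input $u$ is deterministic, measurable and locally bounded. It may be generated by feedback from $y$. After a time change, (1) is the equation of [2] with data $(\beta V,\beta A)$.

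The *total potential* $U(x)=V(x)+\frac12x^\top Ax$ is assumed throughout to satisfy, for some $L,c_0,D>0$:

- **(B1)** $U\in C^2(\mathbb R^d,\mathbb R)$ and $\|\nabla^2U(x)\|\le L$ for all $x$;
- **(B2)** $\nabla^2U(x)\ge c_0I$ for $|x|\ge D$.

For a measure $\nu$ we put $U_\nu(x)=\int U(a+x)\,\nu(da)$.

### 2.2. Control objective

The error $e=y-y_{\rm ref}$ is to stay in a funnel of radius $\psi>0$. The controller of [2] is
$$u(t)=-\alpha\tanh\Big(\frac1{\psi-|e(t)|}\Big)e(t). \tag{2}$$
Whichever controller is used, the centered process $\xi_t=X_t-y(t)$ solves
$$d\xi_t=-[\nabla U(y(t)+\xi_t)]^\circ dt+\sqrt{2/\beta}\,dB_t. \tag{3}$$
These are the *internal dynamics*: they are driven by the output and do not contain the input. We ask whether they forget their initial state.

## 3. Solutions of the internal dynamics

We first record that the control objective can be met in any funnel of constant radius.

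**Lemma 3.1.** *Let $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^d)$ and $\beta,\psi,K>0$. For all sufficiently large $\alpha$, the closed loop (1), (2) has a unique global solution whenever $\|\xi_0\|_2\le K$ and $|e(0)|<\psi$. It satisfies $|e(t)|<\psi$, and $X_t$ depends continuously on $X_0$ in $L^2$.*

*Proof.* As in [2], extend the feedback by $-\alpha\psi e/|e|$ for $|e|\ge\psi$. The extension is globally Lipschitz, so Picard iteration gives existence, uniqueness and continuous dependence. By (B1) and (B2),
$$(x-x')\cdot(\nabla U(x)-\nabla U(x'))\ge c_0|x-x'|^2-2D(c_0+L)|x-x'|.$$
Itô's formula in (3) then bounds $\|\xi_t\|_2$ independently of $t$ and $u$. Since $\dot e=-\mathbb E\nabla U(X_t)+Au-\dot y_{\rm ref}$, for $\psi/2\le|e|\le\psi$ we have
$$\tfrac{d}{dt}|e|\le C-\alpha\tanh(2/\psi)\lambda_{\min}(A)\psi/2,$$
with $C$ independent of $\alpha$. This is negative for large $\alpha$. ∎

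Next, a rapidly varying reference replaces $U$ by an average of its translates.

**Lemma 3.2.** *Let $(\nu_t)_{t\in[0,T]}$ be probability measures with finite second moments, piecewise continuous in $W_1$, and let*
$$d\bar\xi_t=-[\nabla U_{\nu_t}(\bar\xi_t)]^\circ dt+\sqrt{2/\beta}\,dB_t,\qquad\bar\xi_0=\xi_0. \tag{4}$$
*For all $K,\iota>0$ there are a smooth $T$-periodic $y_{\rm ref}$ and $\psi_0>0$ with the following property. If $\|\xi_0\|_6\le K$ and $|y-y_{\rm ref}|\le\psi_0$ on $[0,T]$, then $\sup_{t\le T}\|\xi_t-\bar\xi_t\|_6\le\iota$.*

*Proof.* The map $F(a,Y)=[\nabla U(a+Y)]^\circ$ from $\mathbb R^d\times L^6$ to $L^6$ is $2L$-Lipschitz in each argument. By Gronwall's lemma it suffices to make
$$\sup_{t\le T}\Big\|\int_0^t\Big(F(y(s),\bar\xi_s)-\int F(a,\bar\xi_s)\,\nu_s(da)\Big)ds\Big\|_6$$
small. In this expression we may replace $\nu_s$ by a $W_1$-close, piecewise constant family of finitely supported measures. On each cell of a fine partition, let $y$ visit the atoms for times proportional to their masses. The expression then tends to zero with the mesh, because $\|\bar\xi_t-\bar\xi_s\|_6\le C|t-s|^{1/2}$ uniformly for $\|\xi_0\|_6\le K$.

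The expression is also Lipschitz in $y\in L^1(0,T)$. We may therefore pass to a nearby function in $C_c^\infty(0,T)$, extend it periodically, and allow a small uniform error $\psi_0$. ∎

For strongly convex $U$, the following theorem is the usual synchronous coupling estimate. In the other cases the noise is needed.

**Theorem 3.3.** *Suppose that $U$ is convex, or that $\beta$ is below a positive threshold depending on $U$. Then there are $C,\gamma>0$, depending only on $U$ and $\beta$, such that any two solutions of (1), with arbitrary inputs, satisfy*
$$W_2(X_t,X_t')\le Ce^{-\gamma t}W_2(X_0,X_0')+C\sup_{s\le t}|y(s)-y'(s)|.$$

*Proof.* *Step 1:* Let $\xi,\xi'$ solve (3) with the same $y$ and $B$. Let $\mathcal F_0$ be generated by their initial values, and put $X_t=y(t)+\xi_t$. The difference $\Delta=\xi-\xi'$ solves $\dot\Delta=-[H_t\Delta]^\circ$, where $H_t$ is the average of $\nabla^2U$ over the segment from $y+\xi_t$ to $y+\xi_t'$. Thus
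$$\|\Delta_{t_0}\|_2^2=\|\Delta_0\|_2^2-2\mathcal D,\qquad\mathcal D=\int_0^{t_0}\mathbb E[\Delta_t^\top H_t\Delta_t]\,dt.$$
It suffices to show $\mathcal D\ge c\|\Delta_0\|_2^2$ for one $t_0>0$. Indeed, replacing $y$ by $y'$ changes the solution on $[0,t_0]$ by at most $C\sup|y-y'|$ in $L^2$, and the claim follows by iteration.

At most a fraction $2D/(|X_t|+D)$ of the segment lies in the ball of radius $D$. Put $N_t=\sqrt{2/\beta}\,B_t$ and $N_t^*=\max_{s\le t}|N_s|$. Regard the expectation in (3) as a given function of time and compare with the noiseless equation. Gronwall's lemma gives an $\mathcal F_0$-measurable $Z_t$ with
$$|X_t-Z_t-N_t|\le(e^{Lt}-1)N_t^*. \tag{5}$$

*Step 2:* Let $U$ be convex, $e^{Lt_0}=5/4$ and $t\in[t_0/2,t_0]$. If $|Z_t|\ge3D$, then the event $N_t^*\le D/2$ forces $|X_t|\ge2D$. If $|Z_t|<3D$, then the event $8D\le|N_t|\le N_t^*\le12D$ does so. Both events are independent of $\mathcal F_0$, and their probabilities are bounded below. Moreover $H_t\ge0$ always, and $H_t\ge\frac{c_0}3I$ when $|X_t|\ge2D$. Hence $\mathbb E[H_t|\mathcal F_0]\ge cI$.

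Since $0\le H_t\le LI$, we also have $\|\Delta_t-\Delta_0\|_2^2\le t_0L\mathcal D$ on $[0,t_0]$. Therefore
$$c\|\Delta_0\|_2^2\le\int_0^{t_0}\mathbb E[\Delta_0^\top H_t\Delta_0]\,dt\le2(1+L^2t_0^2)\mathcal D.$$

*Step 3:* In general, $H_t\ge\big(c_0-\frac{2D(c_0+L)}{|X_t|+D}\big)I$. By (5) and Brownian scaling,
$$\mathbb P(|X_t|\le K\,|\,\mathcal F_0)\le\sup_{a\in\mathbb R^d}\mathbb P\Big(|a+B_1|\le K\sqrt{\beta/(2t)}+(e^{Lt}-1)\max_{s\le1}|B_s|\Big).$$
Choosing $K$ large, then $t_0$ small, then $\beta$ small gives $\int_0^{t_0}\mathbb E[H_t|\mathcal F_0]\,dt\ge\frac12c_0t_0I$. Since $\|\Delta_t-\Delta_0\|_2\le(e^{Lt}-1)\|\Delta_0\|_2$, we obtain $\mathcal D\ge(\frac12c_0t_0-Ct_0^2)\|\Delta_0\|_2^2$. Here $C$ depends only on $L$, so the factor is positive for small $t_0$. ∎

## 4. A scalar model with cubic drift

For piecewise continuous $\lambda,b$, a number $\varepsilon\in[0,1]$ and a centered $\chi_0\in L^6$, consider
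$$d\chi_t=\big[\lambda(t)\chi_t-(b(t)+\chi_t)^3\big]^\circ dt+\sqrt{2\varepsilon}\,dB_t. \tag{6}$$
For $\varepsilon=0$ and constant coefficients, this is a nonlocal gradient flow of the type studied in [14]. Since $x^3$ is increasing, solutions with the same $\lambda,b,B$ satisfy
$$\|\chi_t-\chi_t'\|_2\le C\big(\|\chi_0-\chi_0'\|_2+|\sqrt\varepsilon-\sqrt{\varepsilon'}|\big),\qquad\|\chi_t\|_6\le C(1+\|\chi_0\|_6), \tag{7}$$
where $C$ depends only on $\lambda$ and the time horizon. For the second bound, apply Itô's formula to $Y^6$, where $Y$ is the difference of two independent copies, and use $\|\chi\|_6\le\|Y\|_6\le2\|\chi\|_6$.

These bounds persist if $x^3$ is clipped at $\pm n^3$. The clipping error is at most $|x|^5/n^2$, so the clipped solutions form a Cauchy sequence in $L^2$. Hence (6) is well posed.

Let $\mu_{\theta,R}$ be the law of $R(S-\theta)$, where $S=\pm1$ and $\mathbb ES=\theta$. For $\varepsilon=0$ these two-point laws are preserved, with $\theta$ constant and
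$$\dot R=R\big(\lambda-R^2-3(b-\theta R)^2\big). \tag{8}$$
For $(\lambda,b)=(1,0)$ the equilibrium is $R=(1+3\theta^2)^{-1/2}$, and we call the corresponding law $\mu_\theta$. If $|\theta|\le\frac14$, its atoms have modulus at least $\frac12$. Chebyshev's inequality then gives, for every real random variable $Y$,
$$|\mathbb E\operatorname{sgn}Y-\theta|\le8\,W_2(Y,\mu_\theta)^2. \tag{9}$$

We will store a number in $\theta$. In each period it is copied into $R$, the two atoms are blurred by noise, and the mass is divided anew in a proportion that depends on $R$.

### 4.1. Division of the mass

In this subsection $\varepsilon=0$, $\lambda=1$ and $b\in C_c^\infty(0,\infty)$. With $\phi(x)=x^3-x$, the process $x_t=b(t)+\chi_t$ solves
$$\dot x=-\phi(x)+\sigma(t),\qquad\sigma(t)=\dot b(t)+\mathbb E\phi(x_t). \tag{10}$$
Let $\Phi_t^\sigma$ be the flow of the first equation for a given continuous $\sigma$. Put $J=(-\frac12,\frac12)$ and $I_\pm=\pm[0.99,1.01]$. If $\|\sigma\|_\infty\le0.01$, inspection of $\phi$ gives two facts.

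- **(F1)** The intervals $I_\pm$ are forward invariant, and $1.9\le\phi'\le2.1$ on them. A trajectory outside $J$ stays outside and enters $I_+\cup I_-$ within an absolute time $t_*$. Also $|\Phi_t^\sigma(x)|\le\max\{|x|,1.01\}$.
- **(F2)** On $J$ we have $\phi'\le-\frac14$, so $\{x:\Phi_t^\sigma(x)\in J\}$ has length at most $e^{-t/4}$. Exactly one trajectory $x^*(t)$ stays in $J$ forever. Those above it enter $I_+$, and those below it enter $I_-$.

**Lemma 4.1.** *Fix $b$ and $K$. Consider the centered $\chi_0\in L^6$ that have a density bounded by $K$ and satisfy*
$$\Sigma:=\|\dot b\|_\infty+8\|\dot b\|_{L^1}+2\|\chi_0^2-1\|_2\le0.01.$$
*For these, $\|\sigma\|_\infty\le\Sigma$. With $\Theta=\mathbb E\operatorname{sgn}(\chi_0-x^*(0))$, we have $W_2(\chi_t,\mu_\Theta)\to0$ as $t\to\infty$, uniformly on this class. Moreover, $\Theta$ is uniformly continuous on this class with respect to $W_2$.*

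*Proof.* Let $\mathcal E=\|x_t^2-1\|_2$. As long as $\mathcal E\le3$, we have $|\mathbb E\phi(x_t)|\le2\mathcal E$ and
$$\tfrac14\tfrac d{dt}\mathcal E^2=-\operatorname{Var}\phi(x_t)+\dot b\,\mathbb E\phi(x_t)\le2|\dot b|\mathcal E.$$
Thus $\mathcal E(t)\le\mathcal E(0)+4\|\dot b\|_{L^1}$ for all $t$, and $\|\sigma\|_\infty\le\Sigma$.

Put $S=\operatorname{sgn}(\chi_0-x^*(0))$ and write $\Phi_t^\sigma(\pm1)=\bar x(t)\pm R(t)$. By (F2), $\mathbb P(x_{t/2}\in J)\le Ke^{-t/8}$. By (F1), $\|x_t-\bar x(t)-R(t)S\|_2\to0$ uniformly. Taking expectations gives $\bar x+R\Theta\to0$, and in particular $|\Theta|\le0.02$. The identity
$$\tfrac d{dt}R^{-2}=-2R^{-2}+2+6\bar x^2/R^2$$
now yields $R^{-2}\to1+3\Theta^2$ uniformly, which proves the convergence. By (7), $\mu_\Theta$ is a uniform limit of $W_2$-Lipschitz functions of the initial law. The last claim follows from (9). ∎

The next lemma shows that the response of $\Theta$ to $b$ depends on $R$ in arbitrarily many independent ways.

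**Lemma 4.2.** *Let $N\in\mathbb N$ and $I_0=[0.999,1.001]$. There exist $s>0$, functions $v_1,\dots,v_N\in C_c^\infty(0,\infty)$ and real analytic functions $\ell_0,\dots,\ell_N$ on $I_0$, with $\ell_1,\dots,\ell_N$ linearly independent, such that the following holds for each $a\in\mathbb R^N$. If $b=\eta\sum_ja_jv_j$ and $\chi_0\sim\mu_{\eta z,R}*\mathcal N(0,s^2)$, then $\Sigma\le0.005$ for small $\eta>0$, and*
$$\lim_{\eta\to0}\Theta/\eta=z\,\ell_0(R)+\sum_{j=1}^Na_j\ell_j(R).$$
*Both statements are uniform in $(z,R)\in[-1,1]\times I_0$.*

*Proof.* Write $v=\sum_j a_jv_j$, and let $p_{\theta,R}$ be the density of $\mu_{\theta,R}*\mathcal N(0,s^2)$. Since $2|R^2-1|<0.0041$ on $I_0$, the bound on $\Sigma$ holds for small $s$ and $\eta$. Steps 1–3 apply to every $v\in C_c^\infty(0,\infty)$ and every $s$ below an absolute threshold.

*Step 1: We bound the response kernel.* For $\|\sigma\|_\infty\le0.01$ and $\tau\le t$, let
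$$j^\sigma(t,\tau,x)=\exp\Big(-\int_\tau^t\phi'(\Phi^\sigma_{t'}(x))\,dt'\Big),\qquad k^\sigma(t,\tau,x)=\phi'(\Phi_t^\sigma(x))\,j^\sigma(t,\tau,x).$$
For $x\in I_\pm$ we have $|k^\sigma|\le2.1e^{-1.9(t-\tau)}$. If $\Phi^\sigma_\tau(x)\notin J$, then $j^\sigma\le e^{t_*}$, because $\phi'\ge-1$. Otherwise the trajectory lay in $J$ throughout $[0,\tau]$, and so $j^\sigma(t,\tau,x)\le j^\sigma(t,0,x)=\partial_x\Phi_t^\sigma(x)$. Since $\int_J\partial_x\Phi_t^\sigma\,dx\le2.02$, we obtain
$$\int_{\mathbb R}|k^\sigma(t,\tau,x)|\,e^{-|x|}dx\le C \tag{11}$$
with an absolute constant.

As $s\to0$, $e^{|x|}p_{\theta,R}(x)\to0$ uniformly for $x\notin I_+\cup I_-$, $R\in I_0$ and $|\theta|\le0.001$. Hence, for small $s$,
$$\int|k^\sigma(t,\tau,x)|\,p_{\theta,R}(x)\,dx\le2.1e^{-1.9(t-\tau)}+0.01. \tag{12}$$
We use the norm $\|w\|_*=\sup_{t\ge0}e^{-t/2}|w(t)|$ on continuous functions. A Volterra operator whose kernel is bounded by the right-hand side of (12) has norm at most $2.1/2.4+0.02<0.9$.

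*Step 2: We linearize $\sigma$.* We have $\partial_\vartheta\Phi_t^{\vartheta\sigma}(x)=\int_0^tj^{\vartheta\sigma}(t,\tau,x)\sigma(\tau)\,d\tau$. Thus (10) can be written as
$$\sigma(t)=\eta\dot v(t)+\int\phi(\Phi_t^0(x))\,p_{\eta z,R}(x)\,dx+(\mathcal K\sigma)(t),$$
where $\mathcal K$ is the Volterra operator with kernel $\int_0^1\!\int k^{\vartheta\sigma}p_{\eta z,R}\,dx\,d\vartheta$. The function $\phi\circ\Phi_t^0$ is odd and bounded by $C(1+|x|^3)$, and $p_{0,R}$ is even. So the middle term equals $\eta z\,g_R(t)+O(\eta^2)$ uniformly in $t$, with the bounded function
$$g_R(t)=\int\phi(\Phi_t^0(x))\,\partial_\theta p_{\theta,R}(x)|_{\theta=0}\,dx.$$
Step 1 now gives $\|\sigma\|_*\le C\eta$. In particular $\sigma\to0$ on bounded time intervals, and there the kernel of $\mathcal K$ converges uniformly to $\int k^0p_{0,R}\,dx$. Let $\mathcal K_R$ be the operator with this kernel. Then
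$$\sigma/\eta\to\varsigma:=(1-\mathcal K_R)^{-1}(\dot v+zg_R),$$
locally uniformly in $t$ and uniformly in $(z,R)$.

*Step 3: We linearize $\Theta$.* The trajectory $x^*$ is bounded and solves $\dot x^*=(1-(x^*)^2)x^*+\sigma$, with $1-(x^*)^2\ge\frac34$. Hence
$$x^*(t)=-\int_t^\infty\exp\Big(-\int_t^\tau(1-x^*(t')^2)\,dt'\Big)\sigma(\tau)\,d\tau.$$
This gives $|x^*(t)|\le C\eta e^{t/2}$. By dominated convergence, $x^*(0)/\eta\to-\int_0^\infty e^{-t}\varsigma(t)\,dt$, again uniformly. Since
$$\Theta=\int\operatorname{sgn}(x)\,p_{\eta z,R}(x)\,dx-2\int_0^{x^*(0)}p_{\eta z,R}(x)\,dx,$$
the asserted limit holds with
$$\ell_0(R)=\int\operatorname{sgn}(x)\,\partial_\theta p_{\theta,R}(x)|_{\theta=0}\,dx+2p_{0,R}(0)\Lambda_R(g_R),\qquad\ell_j(R)=2p_{0,R}(0)\Lambda_R(\dot v_j),$$
where $\Lambda_R(w)=\int_0^\infty e^{-t}\big((1-\mathcal K_R)^{-1}w\big)(t)\,dt$.

The functions $e^{|x|}p_{0,R}$ and $e^{|x|}\partial_\theta p_{\theta,R}|_{\theta=0}$ are entire in $R$ with values in $L^\infty(\mathbb R)$. So $g_R$ is entire in $R$, and by (11) so is $\mathcal K_R$. As $\|\mathcal K_R\|<0.9$ on $I_0$, all $\ell_j$ are real analytic there.

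*Step 4: We choose $v_j$ and $s$.* Fix $R$ and $v$, put $R_t=\Phi_t^0(R)$, and let $s\to0$. Since $k^0$ is even in $x$, the kernel of $\mathcal K_R$ converges locally uniformly to $k^0(t,\tau,R)$. So $(1-\mathcal K_R)^{-1}\dot v$, which stays bounded in $\|\cdot\|_*$, converges locally uniformly to the solution of
$$\varsigma=\dot v+\phi'(R_t)\,w,\qquad w(t)=\int_0^tj^0(t,\tau,R)\varsigma(\tau)\,d\tau.$$
Here $\dot w=\varsigma-\phi'(R_t)w=\dot v$, so $w=v$. Integration by parts gives
$$\lim_{s\to0}\Lambda_R(\dot v)=3\int_0^\infty e^{-t}R_t^2\,v(t)\,dt,\qquad R_t^2=\frac1{1+(R^{-2}-1)e^{-2t}}.$$
For $t=1,\dots,N$, the functions $R_t^2$ are rational in $R^{-2}$ with distinct poles, hence linearly independent on $I_0$. Independence is witnessed by a nonzero determinant of values at $N$ points, so it survives pointwise approximation. Take $v_j$ to be a sufficiently narrow bump of unit mass at $t=j$, and then take $s$ small. Since $p_{0,R}(0)>0$, the functions $\ell_1,\dots,\ell_N$ are independent. ∎

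### 4.2. One period of the model

**Proposition 4.3.** *Let $P$ be a polynomial, $M\ge2$ and $\delta\in(0,1)$. There are $R_0,h,T_1>0$ and $\eta\in(0,\frac14]$ such that the following holds for all sufficiently small $\rho>0$. There are $\varepsilon\in(0,1]$, $T_2>T_1+1$ and piecewise continuous $\lambda,b$ on $[0,T_2]$, with $\lambda=1$ on $[T_2-1,T_2]$, such that every solution of (6) with*
$$\|\chi_0\|_6\le M,\qquad W_2(\chi_0,\mu_{\eta z})<\rho,\qquad z\in[-1,1],$$
*satisfies:*

*(a) $\big\||\chi_{T_1}|-R_0-hz\big\|_2\le\delta h$;*

*(b) $W_2(\chi_{T_2},\mu_{\eta z'})<\rho/2$ for some $z'$ with $|z'-P(z)|\le\delta$.*

*Proof.* *Step 1: We fit the polynomial.* Apply Lemma 4.2 with $N>\max\{\deg P,1\}$. The Wronskian of linearly independent analytic functions is not identically zero. Choose an interior point $R_0$ of $I_0$ where the Wronskian of $\ell_1,\dots,\ell_N$ does not vanish, and put $\tilde P(z)=P(z)-\ell_0(R_0)z$.

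For small $h>0$, choose $a\in\mathbb R^N$ so that the Taylor polynomial of degree $N-1$ of $\sum a_j\ell_j$ at $R_0$ is $\tilde P((R-R_0)/h)$. Then $|a|=O(h^{1-N})$, so the Taylor remainder is $O(h)$ for $|R-R_0|\le2h$. We can therefore fix $h\le\delta/4$ with $[R_0-2h,R_0+2h]\subset I_0$ and
$$\Big|z\ell_0(R)+\sum_ja_j\ell_j(R)-P(z)\Big|\le\frac\delta3\quad\text{whenever }|z|\le1,\ |R-R_0-hz|\le h^2. \tag{13}$$

*Step 2: We define three phases for $\varepsilon=0$ and $\chi_0\sim\mu_{\eta z}$.* In the first phase let $b=h/(3\eta)$ and $\lambda=3b^2+R_0^2$. Then (8) becomes
$$\dot R=R\big(R_0^2+2hzR-(1+3\eta^2z^2)R^2\big),\qquad R(0)=(1+3\eta^2z^2)^{-1/2}.$$
At $\eta=0$, the solution of this equation converges as $t\to\infty$, uniformly in $z$, to $hz+\sqrt{R_0^2+h^2z^2}$. This limit is within $0.51h^2$ of $R_0+hz$. So we can fix the duration $T_1$ such that $|R(T_1)-R_0-hz|\le h^2$ for all $|z|\le1$ and all small $\eta$.

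In the second phase we add an independent $\mathcal N(0,s^2)$ variable. In the third phase, with time restarted, let $\lambda=1$ and $b=\eta\sum a_jv_j$. By Lemma 4.2 and (13), we can fix $\eta\le h^2/2$ such that $\Sigma\le0.005$ and $|\Theta/\eta-P(z)|\le2\delta/3$ for all $|z|\le1$. For this initial law, (a) holds with the bound $h^2+2\eta\le\delta h/2$.

*Step 3: We perturb the initial law.* Let $\chi_0$ be as in the statement. By (7), its law after the second phase is $C\rho$-close in $W_2$ to that of Step 2. Both have sixth moments bounded independently of $\rho$, so by interpolation their $W_4$-distance also tends to zero with $\rho$. Both have densities bounded by $1/s$.

For small $\rho$, Lemma 4.1 therefore applies, and $z'=\Theta/\eta$ satisfies $|z'-P(z)|\le\delta$. Also, (a) holds with the bound $3\delta h/4$. By the uniform convergence in Lemma 4.1, we can fix the duration of the third phase, at least $1$, such that the final law is within $\rho/4$ of $\mu_{\eta z'}$.

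*Step 4: We realize the phases with one $\varepsilon>0$.* By (7), noise changes the first and third phases by $O(\sqrt\varepsilon)$ in $L^2$. For the second phase let $2\varepsilon^2<s^2$, and choose a smooth $q:[0,\varepsilon]\to(0,1]$ with
$$q(0)=q(\varepsilon)=1,\qquad2\varepsilon\int_0^\varepsilon q^{-2}\,dt=s^2.$$
Run (6) for time $\varepsilon$ with $b=0$ and $\lambda=\dot q/q$. Then $\tilde\chi=\chi/q$ solves
$$d\tilde\chi=-q^2[\tilde\chi^3]^\circ dt+\sqrt{2\varepsilon}\,q^{-1}dB.$$
The total noise is $\mathcal N(0,s^2)$. The argument for (7) bounds $\|\tilde\chi\|_6$ independently of $\varepsilon$, so the drift contributes $O(\varepsilon)$ in $L^2$. Thus (a) and (b) hold for small $\varepsilon$. ∎

## 5. Universality of the internal dynamics

The link to the model is that every non-convex $U$ has a convex average which degenerates to exactly fourth order in one direction.

**Lemma 5.1.** *Let $U$ be non-convex. There are probability measures $\nu,\nu'$ with finite second moments and $\nu\ge c\nu'$ such that:*

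*(a) $U_\nu$ and $U_{\nu'}$ are smooth, with bounded derivatives of every order $\ge2$;*

*(b) $\nabla^2U_{\nu'}\ge\frac{c_0}2I$, and the kernel of $\nabla^2U_\nu(0)$ is one-dimensional;*

*(c) $(x-x')\cdot(\nabla U_\nu(x)-\nabla U_\nu(x'))\ge c\min\{|x-x'|^2,|x-x'|^4\}$ for all $x,x'$.*

*Proof.* *Step 1: We construct the average.* Let $g_0$ be a centered Gaussian measure so narrow that $G=U_{g_0}$ is non-convex. Let $g$ be a Gaussian measure so wide that every ball of radius $D$ has mass at most $c_0/(2(c_0+L))$. Then $\nabla^2G_g\ge\frac{c_0}2I$.

For $p=(x,w)\in\mathbb R^d\times S^{d-1}$, define $\Gamma_p\in L^2(g)$ by $\Gamma_p(a)=\partial_w^2G(x+a)$. Then $|\Gamma_p|\le L$ and $c_0/2\le\|\Gamma_p\|\le L$. Put $\hat\Gamma_p=\Gamma_p/\|\Gamma_p\|$ and
$$\varrho(\tau)=\inf_p\Big((1-\tau)\hat\Gamma_p(0)+\tau\int\hat\Gamma_p\,dg\Big),\qquad\tau\in[0,1].$$
This function is Lipschitz, and $\varrho(0)<0<\varrho(1)$. Choose $\tau$ slightly above its largest zero, so that $0<\varrho:=\varrho(\tau)\le\tau c_0/(4L)$. By (B2), the bracket has lower limit at least $c_0/L$ as $|x|\to\infty$. Hence the infimum is attained at some $p_0=(x_0,w_0)$. Define
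$$\tilde\nu=(1-\tau)\delta_0+(\tau-\varrho\hat\Gamma_{p_0})\,g\ \ge\ \tfrac\tau2\,g.$$
For every $p=(x,w)$,
$$\partial_w^2G_{\tilde\nu}(x)\ge\varrho\|\Gamma_p\|\big(1-\langle\hat\Gamma_p,\hat\Gamma_{p_0}\rangle\big)=\tfrac\varrho2\|\Gamma_p\|\,\|\hat\Gamma_p-\hat\Gamma_{p_0}\|^2, \tag{14}$$
and the left-hand side vanishes at $p_0$. Its zero set $\mathcal Z$ is compact by (B2).

*Step 2: We show that $\hat\Gamma$ has injective derivative at each $(x,w)\in\mathcal Z$.* The bounded function $H=\partial_w^2G$ is positive outside a compact set, and $\int H(x+a)\,\tilde\nu(da)=0$. So the set $\{H\le0\}$ is compact and nonempty. In particular, $H$ is not invariant under all translations along any direction.

Suppose the derivative vanishes on $(x',w')$, where $w'\perp w$. Then $\partial_{x'}H+2\partial_{w'}\partial_wG=kH$ on $\mathbb R^d$ for some $k\in\mathbb R$. Applying $\partial_w$ and putting $\tilde w=2w'-kw$ gives
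$$\partial_{x'}\partial_wH+\partial_{\tilde w}H=0.$$
The imaginary part of the symbol of this operator is $\tilde w\cdot\omega$. If $\tilde w\ne0$, the Fourier transform of $H$ is thus supported in $\tilde w^\perp$. A tempered distribution has finite order, so $\partial_{\tilde w}^nH=0$ for some $n$. Being bounded, $H$ is then constant along $\tilde w$, a contradiction. Hence $\tilde w=0$, that is, $w'=0$ and $k=0$. Then $\partial_{x'}H=0$, which forces $x'=0$.

*Step 3: We conclude.* By (14), $\hat\Gamma=\hat\Gamma_{p_0}$ on $\mathcal Z$. By Step 2, $\mathcal Z$ is therefore finite, and
$$\partial_w^2G_{\tilde\nu}(x)\ge c\min\{1,\operatorname{dist}((x,w),\mathcal Z)^2\}.$$
Finiteness implies that the kernel of $\nabla^2G_{\tilde\nu}(x_0)$ is a line. At least half of any segment of length $l$ lies at distance $\ge l/(4|\mathcal Z|)$ from the $x$-components of $\mathcal Z$. Integrating along the segment gives (c) for $G_{\tilde\nu}$. Finally, let $\nu$ be the normalization of $\tilde\nu*g_0*\delta_{x_0}$, and let $\nu'=g*g_0*\delta_{x_0}$. ∎

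We can now state the main result.

**Theorem 5.2.** *Let $U$ satisfy (B1), (B2) and be non-convex. Then there is a unit vector $\mathbf n$ with the following property. For every continuous $f:\mathbb R\to[-1,1]$ and every $\delta\in(0,1)$ there are $\eta,\beta_0>0$ such that, for each $\beta\ge\beta_0$, there exist $T>0$, a smooth $T$-periodic $y_{\rm ref}$, a radius $\psi_0>0$ and a bounded open set $\mathcal U\subset\mathcal P$ satisfying (i)–(iii).*

*(i) $\mathcal U$ contains a continuous path $(\pi_z)_{z\in[-1,1]}$ of absolutely continuous laws with $\int\operatorname{sgn}(\mathbf n\cdot x)\,\pi_z(dx)=\eta z$.*

*(ii) Let $X$ be any solution of (1) such that the law of $\xi_0$ is in $\mathcal U$ and $|e(t)|\le\psi_0$ for all $t\ge0$. Then the rescaled imbalances*
$$z_k=\eta^{-1}\,\mathbb E\operatorname{sgn}\big(\mathbf n\cdot(X_{kT}-y(kT))\big)$$
*satisfy $|z_{k+1}-f(z_k)|\le\delta$ for all $k\ge0$.*

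*(iii) There are $T'\in(0,T)$ and a Lipschitz function $O:\mathbb R^d\to\mathbb R$ such that every solution in (ii) satisfies $\|O(X_{kT+T'})-z_k\|_2\le\delta$ for all $k\ge0$.*

*Proof.* Take $\nu,\nu'$ from Lemma 5.1, and let $\mathbf n$ span the kernel of $\nabla^2U_\nu(0)$. We use orthonormal coordinates $x=(x_1,x_\perp)$ with $x_1=\mathbf n\cdot x$. The function $\partial_1^2U_\nu$ is nonnegative and vanishes at $0$, so its gradient vanishes there. Lemma 5.1(c) then gives $\kappa:=\partial_1^4U_\nu(0)/6>0$. Put $Q=U_{\nu'}-U_\nu$ and $\gamma=\partial_1^2Q(0)>0$.

*Step 1: We rescale.* Let $\varepsilon\in(0,1]$, $T_2>1$ and piecewise continuous $\lambda,b$ on $[0,T_2]$ be given, with $\lambda=1$ on $[T_2-1,T_2]$. Put
$$r=(\beta\kappa\varepsilon)^{-1/4},\qquad T=T_2/(\kappa r^2).$$
At time $t/(\kappa r^2)$, use in (4) the measure
$$\Big(\nu-\frac{\kappa r^2\lambda(t)}\gamma(\nu'-\nu)\Big)*\delta_{rb(t)\mathbf n}.$$
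Since $\nu\ge c\nu'$, this is a probability measure for small $r$, that is, for large $\beta$. The process $\zeta_t=\bar\xi_{t/(\kappa r^2)}/r$ solves, with a rescaled Brownian motion,
$$d\zeta=\big[\lambda Q_r(b\mathbf n+\zeta)-F_r(b\mathbf n+\zeta)\big]^\circ dt+\sqrt{2\varepsilon}\,dB,$$
where
$$F_r(x)=\frac{\nabla U_\nu(rx)-\nabla U_\nu(0)}{\kappa r^3},\qquad Q_r(x)=\frac{\nabla Q(rx)-\nabla Q(0)}{\gamma r}.$$
The maps $Q_r$ are Lipschitz uniformly in $r$. The Taylor expansion of $\partial_1U_\nu$ at $0$ has no linear term, and its quadratic term involves only $x_\perp$. Hence
$$|(F_r)_1(x)-x_1^3|+|(Q_r)_1(x)-x_1|\le C\Big(\frac{|x_\perp|^2}r+(1+|x|^2)|x_\perp|+r(1+|x|^4)\Big). \tag{15}$$
Likewise $|(F_r)_1(x)|\le C(|x_\perp|^2/r+|x|^3)$ and $x_\perp\cdot(F_r)_\perp(x)\ge c|x_\perp|^2/r^2-C|x_\perp||x|^2/r$. By Young's inequality,
$$\zeta\cdot F_r(b\mathbf n+\zeta)\ge c|\zeta_\perp|^2/r^2-C(1+|\zeta|^4). \tag{16}$$

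*Step 2: We bound the moments.* Let $\|\zeta_0\|_6\le M$. Let $Y$ be the difference of two independent copies of $\zeta$, and put $m=\mathbb E|Y|^6\ge\|\zeta\|_6^6$. Itô's formula and Lemma 5.1(c) give
$$\dot m\le-c\,\mathbb E\min\{|Y|^8,r^{-2}|Y|^6\}+C(1+|\lambda|)(1+m),$$
with $c,C$ depending only on $U$. In particular, $m$ is bounded on $[0,T_2]$ independently of $r$.

For $0\le K\le r^{-2}$ the minimum is at least $K|Y|^6-K^4$. For small $r$ we may take $K=(m/2)^{1/3}$. On $[T_2-1,T_2]$ this gives $\dot m\le-c(m/2)^{4/3}+2C(1+m)$. The damping is superlinear, so
$$\|\zeta_{T_2}\|_6\le M_0 \tag{17}$$
for small $r$, where $M_0$ depends only on $U$ and not on $M,\lambda,b,\varepsilon$. From now on $M=M_0+2$.

*Step 3: We compare with the model.* Itô's formula for $|\zeta|^2$, together with (16) and Step 2, gives
$$\int_0^{T_2}\|\zeta_\perp\|_2^2\,dt\le Cr^2. \tag{18}$$
Let $\chi$ solve (6) with the first components of $\zeta_0$ and $B$, and put $\Delta=\zeta_1-\chi$. Hölder's inequality and the sixth moment bounds give
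$$\mathbb E\big[|\Delta||\zeta_\perp|^2\big]\le\|\zeta_\perp\|_2^{3/2}\big(\mathbb E[\Delta^4|\zeta_\perp|^2]\big)^{1/4}\le C\|\zeta_\perp\|_2^{3/2}.$$
Since $\Delta$ is centered and $x^3$ is increasing, (15) yields
$$\tfrac d{dt}\|\Delta\|_2^2\le2\lambda\|\Delta\|_2^2+C\big(r^{-1}\|\zeta_\perp\|_2^{3/2}+\|\zeta_\perp\|_2+r\big).$$
By (18) and Gronwall's lemma,
$$\sup_{t\le T_2}\|\Delta_t\|_2^2\le Cr^{1/2},\qquad\text{uniformly for }\|\zeta_0\|_6\le M. \tag{19}$$

*Step 4: We choose the parameters.* Take a polynomial $P$ with $|P-f|\le\delta/4$ and $|P|<1$ on $[-1,1]$. Apply Proposition 4.3 with $P$, $M$ and the accuracy $\delta'=\min\{\delta/4,\,1-\max_{[-1,1]}|P|\}$. Choose $\rho$ so small that $\omega:=8\rho^2/\eta\le\delta/4$, and that $|f(z)-f(\tilde z)|\le\delta/4$ whenever $|z|\le1$ and $|z-\tilde z|\le\omega$. This fixes $\varepsilon,T_2,\lambda,b$.

Put $\iota=\min\{\rho/4,h\delta/8,1\}$. Choose $\beta_0$ so that, for $\beta\ge\beta_0$, Steps 1–3 apply and (19) gives $\|\Delta_t\|_2\le\iota$. For such $\beta$, Lemma 3.2 with the bound $rM$ and the tolerance $r\iota$ provides $y_{\rm ref}$ and $\psi_0$. We may assume $\psi_0\le rh\delta/4$.

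Let $\mathcal U$ consist of the laws of centered $\xi$ such that
$$\|\xi/r\|_6<M\qquad\text{and}\qquad W_2(\mathbf n\cdot\xi/r,\,\mu_{\eta z})<\rho\ \text{ for some }z\in[-1,1]. \tag{20}$$
This set is bounded and open. To obtain (i), place $\mu_{\eta z}$ on the line $\mathbb R\mathbf n$, dilate by $r$, and convolve with the uniform law on a sufficiently small centered ball.

*Step 5: We iterate.* Suppose that $\xi_{kT}$ satisfies (20) with some $z$. Apply Lemma 3.2, (17), (19) and Proposition 4.3(b) on the next period. They show that $\|\xi_{(k+1)T}/r\|_6\le M_0+1$ and
$$W_2(\mathbf n\cdot\xi_{(k+1)T}/r,\,\mu_{\eta z'})<\rho/2+2\iota\le\rho,\qquad|z'-P(z)|\le\delta'.$$
In particular $z'\in[-1,1]$, so (20) holds for all $k$ by induction. By (9), $|z_k-z|\le\omega$ and $|z_{k+1}-z'|\le\omega$. Therefore
$$|z_{k+1}-f(z_k)|\le\omega+\delta'+|P(z)-f(z)|+|f(z)-f(z_k)|\le\delta,$$
which is (ii).

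For (iii), put $T'=T_1/(\kappa r^2)$ and
$$O(x)=\frac1h\Big(\frac{|\mathbf n\cdot(x-y_{\rm ref}(T'))|}r-R_0\Big).$$
By Proposition 4.3(a), the error in (iii) is at most $\delta'+2\iota/h+\psi_0/(rh)+\omega\le\delta$. ∎

For the funnel controller this gives multistability and chaos under one and the same reference.

**Corollary 5.3.** *Let $U$ be as in Theorem 5.2, and let $F$ be any self-map of $\{1,\dots,n\}$. There is $\eta>0$ such that, for each sufficiently large $\beta$, there are a smooth periodic reference and $\psi_0>0$ with the following property. For every $\psi\in(0,\psi_0]$ and all sufficiently large $\alpha$, the closed loop (1), (2) with $|e(0)|<\psi$ satisfies:*

*(a) There are disjoint compact intervals $J_1,\dots,J_n$ and nonempty open sets $\mathcal U_1,\dots,\mathcal U_n\subset\mathcal P$ such that $z_k\in J_{F^k(i)}$ for all $k$ whenever the law of $\xi_0$ is in $\mathcal U_i$.*

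*(b) For every sequence $(s_k)_{k\ge0}$ in $\{-1,1\}$ there is an initial law such that $s_kz_k\ge\frac14$ for all $k$.*

*All these solutions keep the tracking error in the funnel.*

*Proof.* Choose disjoint compact intervals $J_i\subset(-\frac14,\frac14)$ of a common radius $\delta$. Choose $f$ equal to the midpoint of $J_{F(i)}$ on $J_i$, with $f(\pm\frac14)=1$ and $f(\pm\frac12)=-1$. Apply Theorem 5.2 and Lemma 3.1.

The imbalance is continuous at every absolutely continuous law. Thus (a) holds with $\mathcal U_i$ a small neighborhood of $\pi_z$, where $z$ is the midpoint of $J_i$.

For (b), start from $e(0)=0$ and $\xi_0\sim\pi_z$. The law of $X_{kT}$ is absolutely continuous by Girsanov's theorem, and it is continuous in $z$ by Lemma 3.1. So each $z_k$ is a continuous function of $z$, with $z_0=z$. Suppose $z_k$ maps a compact interval onto $s_k[\frac14,\frac12]$. Then $z_{k+1}$ takes values above $\frac12$ and below $-\frac12$ on that interval, so it maps a compact subinterval onto $s_{k+1}[\frac14,\frac12]$. Any point in the intersection of these nested intervals has the required property. ∎

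**Remark 5.4.** By (b), the side of the mean on which most of the probability lies can follow any prescribed sequence. The size $\eta$ of this imbalance is small, but it does not depend on $\beta$ or on the funnel radius. At another phase of the period the effect is large. By Theorem 5.2(iii) and Chebyshev's inequality, two solutions with $|z_k-z_k'|\ge\frac12$ have laws at total variation distance at least $1-32\delta^2$ at time $kT+T'$.

Narrowing the funnel does not help. Theorem 5.2 includes exact tracking, where $Au=\dot y_{\rm ref}+\mathbb E\nabla U(X_t)$. It therefore applies to the constrained Fokker–Planck equation of [3–6] and shows that the loss of memory proved in [6] does not extend to all periodic constraints.

**Remark 5.5.** The reference in Theorem 5.2 depends on $U,\beta,f,\delta$ and oscillates rapidly. We give no explicit values for $\beta_0$ or $\psi_0$. The sequence $(z_k)$ is a $\delta$-pseudo-orbit of $f$, and no conjugacy is claimed. Nor do we claim that the initial laws in Corollary 5.3(b) are typical. As in the theory of [2], the output is the exact mean.

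## 6. Example

The example in [2] has $A=aI_2$ and $V(x)=C_x(x_1^2-1)^2+C_yx_2^2$, continued quadratically and in a $C^2$ manner for large $|x_1|$. Equation (3) splits into two scalar equations, each satisfying (B1) and (B2). The total potential of the second coordinate is strongly convex. For the first coordinate, the minimum of its second derivative is $a-4C_x$.

If $a\ge4C_x$, Theorem 3.3 applies to both coordinates at every temperature. If $a<4C_x$, Theorem 5.2 applies to the first coordinate. So does Corollary 5.3: when the second components of the reference and of the initial mean vanish, (2) reduces to the scalar controller. Hence $a=4C_x$ is the exact stiffness above which, and at which, the initial law is forgotten for all references and temperatures.

The simulations in [2] use $C_x=1.5$, for which the threshold is $6$. Their certified value $a=606$ lies above it, and their economical value $a=5$ lies below it. We make no claim about their particular figure-eight reference with $a=5$ at $\beta=1$.

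## 7. Conclusion

Under (B1) and (B2), tracking the mean determines the long-time distribution for all references and temperatures precisely when the trap makes the total potential convex. Otherwise, at low temperature and in a narrow funnel, suitable periodic references make the internal dynamics approximate any continuous interval map, whichever controller is used. A sampling method based on funnel control with a softer trap therefore needs restrictions on the reference, the temperature or the initial law, or it must control further observables. It remains open how slowly a reference must vary, for a given non-convex potential, for the initial law to be forgotten.
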